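# Minimax and Polynomial-time Rates for Varying Index Coefficient Models with Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the indices of a varying index coefficient model can be estimated when their number grows and each carries a signal of constant size. Consider $n$ samples with Gaussian design, $d_2$ indices of sparsity $s$, noise level $\sigma\ge0$, and unknown links of Hölder smoothness $\alpha$. Put $\gamma=sd_2/n$. Up to logarithms, the known Stein estimator has squared error $\sigma^2s/n+\gamma$ per index. For $\alpha\ge1$ we show that the minimax rate is $\sigma^2s/n+\gamma(d_2/n)^{2\alpha}$, and that an iterated Stein estimator attains it in polynomial time. For $\alpha<1$ the minimax rate has the additional term $\gamma^{2/(1-\alpha)}$, while the iterated estimator pays $\gamma^{1/(1-\alpha)}$. If continuous learning with errors is hard and $s$ is polynomial in $n$, no polynomial-time estimator improves this exponent. The gap occurs although every link has a nonzero average derivative, and it persists when the links are known.

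## 1 Introduction

The varying index coefficient model of Ma and Song (2015) is

$$
y=\sum_{j=1}^{d_2}z_j\,f_j(\langle x,\beta_j\rangle)+\sigma\xi. \tag{1}
$$

The covariates $x\in\mathbb R^{d_1}$ and $z\in\mathbb R^{d_2}$ are observed, the links $f_j$ are unknown, and the target is $B=(\beta_1,\dots,\beta_{d_2})$, whose columns are $s$-sparse unit vectors. We take $x,z,\xi$ independent and standard Gaussian, and observe $n$ independent copies $(y_i,X_i,Z_i)$.

Na, Yang, Wang and Kolar (2019) estimate $B$ without fitting the links. In this setting their starting point is $\mathbb E[yz_jx]=\mu_j\beta_j$, where $\mu_j=\mathbb E[\xi f_j(\xi)]$ is the average derivative of $f_j$. Their squared error per column is of order $s\log(d_1d_2)/n$, as in a linear model, when the moments of $y$ are bounded.

However, $\mathbb Ey^2\ge\sigma^2+\sum_j\mu_j^2$, so bounded moments allow only boundedly many indices of constant strength. If every $\mu_j$ is of order one, rescaling $y$ turns their bound into $(\sigma^2+d_2)\,s\log(d_1d_2)/n$. Each index sees all the others as noise. Linear regression removes this interference, but with unknown links it is not clear how much of it can be removed. We therefore ask:

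*How much of the interference between indices is unavoidable, and is more of it unavoidable in polynomial time?*

**Main Contributions.** First, we find the minimax rate, up to logarithms, for every smoothness $\alpha>0$ and every $\sigma\ge0$. For $\alpha\ge1$, not knowing the links amounts to adding $d_2(d_2/n)^{2\alpha}$ to the noise variance. Second, we give a polynomial-time estimator that is minimax for $\alpha\ge1$. Third, for $\alpha<1$ we show under a standard lattice assumption that this estimator has the best exponent possible in polynomial time, and that this exponent can be strictly worse than the minimax one.

The hardness proof uses the many indices of (1). The oscillations of one group of links are pseudorandom noise that hides the next group of indices. That group can then generate stronger pseudorandom noise, and the process converges to the error of our estimator.

**Related Work.** Ma and Song (2015) treat fixed dimensions. The method of Na et al. (2019) extends the single-index estimators of Plan and Vershynin (2016) and Yang, Balasubramanian and Liu (2017). Minimax rates are known for sparse varying coefficient models with an observed index (Klopp and Pensky, 2015) and for partially linear additive models (Yu, Levine and Cheng, 2019). In the latter work the nonparametric part does not affect the lower bound for the linear part. Our estimator combines classical ingredients: weighted average derivatives (Powell, Stock and Stoker, 1989), backfitting (Friedman and Stuetzle, 1981), and iterative improvement of an index (Hristache, Juditsky and Spokoiny, 2001).

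Computational barriers in Gaussian index models are usually described by the generative exponent (Damian et al., 2024) or, under large noise or width, the noise sensitivity exponent (Defilippis et al., 2026). These concern finding a first correlation with an index. That task is easy here, and our barrier concerns the final accuracy. Diakonikolas et al. (2025) and Compton and Schramm (2026) study computational limits of linear regression with contaminated or heteroskedastic noise, whereas our noise is Gaussian.

The closest hardness results are those of Song, Zadik and Bruna (2021) and Li, Zadik and Zampetakis (2024). They use continuous learning with errors (Bruna et al., 2021) to show that periodic links are hard to learn. Our links must also have a linear part, which reveals most of the hidden direction. We control this leakage with a Gaussian decomposition due to Brakerski and Döttling (2020). The amplification across indices and the matching rates appear to be new.

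**Notations.** Put
$$\gamma=sd_2/n,\qquad \ell=\log(nd_1),\qquad L=\log n,\qquad \bar\alpha=\min(\alpha,1),\qquad p=\lceil\alpha\rceil-1 .$$
Let $\mathbb S$ be the set of $s$-sparse unit vectors in $\mathbb R^{d_1}$, where $2\le s\le d_1$. Let $\Pi(u)$ maximize $\langle b,u\rangle$ over $b\in\mathbb S$; it keeps the $s$ entries of largest magnitude and normalizes. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Constants $c,C$ may depend on the fixed parameters $\alpha,M$ below, and $n$ is always large in terms of these. We write $a\lessapprox b$ for $a\le\ell^Cb$. A power with exponent proportional to $1/(1-\bar\alpha)$ is read as zero when $\alpha\ge1$.

## 2 Estimation via a Weighted Stein's Identity

**Assumption 1 (Regularity).** Fix $\alpha>0$ and $M\ge10$. For every $j$ we have $\beta_j\in\mathbb S$, $\mu_j\ge1/4$, $|f_j(0)|\le M$, and
$$|f_j(t)-f_j(t')|\le M\big(|t-t'|^{\bar\alpha}+|t-t'|\big).$$
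If $\alpha>1$, then also $|f_j^{(p)}(t)-f_j^{(p)}(t')|\le M|t-t'|^{\alpha-p}$.

Positivity of $\mu_j$ fixes the sign of $\beta_j$. The risk of an estimator is
$$\mathcal R(\hat B)=\sup\ \mathbb E\,d_2^{-1}\|\hat B-B\|_F^2,$$
where the supremum is over Assumption 1.

We will subtract a fitted regression function before applying Stein's identity. The fit is poor in the tails of the design, so we need a weighted identity. For Lipschitz $w:\mathbb R^{d_1}\to[0,1]$, define $S_w(x)=w(x)x-\nabla w(x)$.

**Lemma 2.** *If $\|b\|=1$ and $\mathbb Eg(\xi)^2<\infty$, then $\mathbb E[g(\langle b,x\rangle)S_w(x)]$ is a multiple of $b$.*

Let $q=\lceil10(1+\alpha)\ell\rceil$, and split the sample into $(q+1)^2$ batches of size $N=\lfloor n/(q+1)^2\rfloor$. "With high probability" means with probability at least $1-(nd_1)^3e^{-q}$, conditionally on earlier batches.

Call $w$ *admissible* if it is $2\ell^2$-Lipschitz and $\mathbb P(w(x)<1)\le\ell^{-6}$. For a bounded fit $G:\mathbb R^{d_1}\to\mathbb R^{d_2}$, the *residual scale* of the pair $(G,w)$ is
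$$\rho(x)=\mathbf 1\{w(x)>0\}\Big(\sigma^2+\sum_j\big[f_j(\langle\beta_j,x\rangle)-G_j(x)\big]^2\Big)^{1/2}.$$
Given directions $b_j\in\mathbb S$, estimates $\hat\mu_j$ and a fresh batch, set

$$
U_j=\frac1N\sum_i\big(y_i-\langle Z_i,G(X_i)\rangle\big)Z_{ij}S_w(X_i)+\mathbb E[G_j(x)S_w(x)],
\qquad
b_j^+=\Pi\Big(b_j+\frac{(I-b_jb_j^\top)U_j}{\hat\mu_j}\Big). \tag{2}
$$

To initialize, compute $U_j$ with $G=0$ and $w=1$, and put $b_j=\Pi(U_j)$ and $\hat\mu_j=\langle b_j,U_j\rangle$. This is the hard-thresholded version of the estimator of Na et al. The numbers $\hat\mu_j$ stay fixed afterwards.

**Lemma 3.** *Each of the following holds with high probability.*

*(a) If $\sigma^2s/n+\gamma\le\ell^{-C}$ for a large enough $C$, the initial values satisfy $\|b_j-\beta_j\|\le1/\ell$ and $|\hat\mu_j-\mu_j|\le1/\ell$ for all $j$.*

*(b) If $w$ is admissible, $\max_j|\hat\mu_j-\mu_j|\le1/\ell$, and $\max_j\|b_j-\beta_j\|\le\delta\le1/\ell$, then*
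$$\max_j\|b_j^+-\beta_j\|\le\frac\delta4+\ell^C\sqrt{\frac sn}\Big(\|\rho\|_{L^2}+\frac{\|\rho\|_{L^{2q}}}{\sqrt n}\Big).$$

The accuracy of the indices is thus governed by how small the residual can be made.

## 3 Overview of Results

Define
$$\mathcal E=\frac sn\Big\{\sigma^2+d_2\Big(\frac{d_2}n\Big)^{2\alpha}\Big\}.$$

| | $\alpha\ge1$ | $\alpha<1$ |
|---|---|---|
| One Stein step (Na et al., 2019) | $\sigma^2s/n+\gamma$ | $\sigma^2s/n+\gamma$ |
| Best in polynomial time (Theorems 4, 7, 10) | $\mathcal E$ | $\mathcal E+\gamma^{1/(1-\alpha)}$ |
| Minimax (Theorems 6, 7) | $\mathcal E$ | $\mathcal E+\gamma^{2/(1-\alpha)}$ |

*Table 1: Squared error per index, up to powers of $\ell$, when $\gamma\le\ell^{-C}$, $\sigma^2s\le n$ and $d_2\ge L^2$. Optimality of the term $\gamma^{1/(1-\alpha)}$ holds up to $n^{\varepsilon}$ under the conditions of Theorem 10.*

Take $\sigma=1$ and ignore subpolynomial factors. Within the range of the table, the linear-model rate $s/n$ is attainable exactly when
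$$n\gtrsim d_2^{\,1+1/(2\alpha)}+s\,d_2^{\,2/(1+\bar\alpha)},$$
and it is attainable in polynomial time exactly when
$$n\gtrsim d_2^{\,1+1/(2\alpha)}+s\,d_2^{\,1/\bar\alpha}.$$
For example, let $\alpha=1/2$, $\sigma=1$ and $s=d_2=n^{3/7}$. The three rows of the table are then $n^{-1/7}$, $n^{-2/7}$ and $n^{-4/7}$.

## 4 Polynomial-time Recovery

We first fit the links along given unit vectors $b_1,\dots,b_{d_2}$. Put $K=\ell^{10}$ and $h=\ell^{14}d_2/N$, and divide $\mathbb R$ into bins of width $h$. For a bin $I$, let $\phi_I(t)\in\mathbb R^{p+1}$ list the Legendre polynomials of degree at most $p$, orthonormal for the uniform probability on $I$.

**Procedure FIT.** Start from $g_j^0=0$ and $A_0=\{x:\max_j|\langle b_j,x\rangle|\le\ell\}$. For $r=0,\dots,q-1$, take a fresh batch and do the following.

1. Compute $t_{ij}=\langle b_j,X_i\rangle$ and $R_i=y_i-\sum_kZ_{ik}g_k^r(t_{ik})$.
2. For each $j$ and $I$, use the samples with $X_i\in A_r$ and $t_{ij}\in I$ to form $\Gamma_{jI}=\sum_i\phi_I(t_{ij})\phi_I(t_{ij})^\top$. If this matrix is invertible, regress $Z_{ij}R_i$ on $\phi_I(t_{ij})$ over these samples and add the fit to $g_j^r$ on $I$. Call the result $g_j^{r+1}$.
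3. Set $u_j^{r+1}=\min\{n,\,Nh/\lambda_{\min}(\Gamma_{jI})\}$ on $I$, and
$$A_{r+1}=\Big\{x:\ d_2^{-1}\sum_ju_j^{r+1}(\langle b_j,x\rangle)\le2K\Big\}.$$

Return $G_j(x)=g_j^q(\langle b_j,x\rangle)$ and $w=\min\{1,[\log_2(2K/V)]_+\}$, where
$$V(x)=d_2^{-1}\sum_j\sup_t\,e^{-\ell^2|t-\langle b_j,x\rangle|}\,u_j^q(t).$$

Step 3 discards the points where the fits are unreliable on average. It requires no condition on the angles between the indices.

The *iterated Stein estimator* starts from the initial values of Section 2 and alternates FIT with the update (2), $q$ times. By Lemma 2, the projection in (2) annihilates $\mathbb E[G_jS_w]$, so this term need not be computed. Each $u_j^q$ is a step function with at most $2N+1$ pieces, so $w$ and $\nabla w$ are explicit. The estimator therefore runs in polynomial time. It uses neither $\sigma$ nor $M$.

**Theorem 4 (Polynomial-time rate).** *There is a constant $C$ such that, if $\gamma\le\ell^{-C}$, the iterated Stein estimator satisfies, uniformly under Assumption 1,*
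$$\mathbb E\max_j\|\hat\beta_j-\beta_j\|^2\lessapprox\mathcal E+\gamma^{1/(1-\bar\alpha)}.$$

The proof combines Lemma 3 with the next bound, in which
$$\tau(\delta)=\sigma+\sqrt{d_2}\,\big\{(d_2/n)^\alpha+\delta^{\bar\alpha}\big\}.$$

**Lemma 5.** *The weight returned by FIT is always $2\ell^2$-Lipschitz. Suppose $\gamma\le\ell^{-C}$ and $\max_j\|b_j-\beta_j\|\le\delta\le1$. Then, for a constant $C_1$ and with high probability,*
$$\mathbb P(w(x)<1)\le\ell^{-7}\qquad\text{and}\qquad\|\rho\|_{L^{2q}}\le\ell^{C_1}\tau(\delta).$$

An index error $\delta$ thus leaves a residual of size $\sqrt{d_2}\,\delta^{\bar\alpha}$, which causes a new index error $\sqrt\gamma\,\delta^{\bar\alpha}$. For $\alpha\ge1$ this map is a contraction. For $\alpha<1$ it has a nonzero fixed point at $\delta^2=\gamma^{1/(1-\alpha)}$.

## 5 Minimax Recovery

With unlimited computation one can search for better directions along which to fit the links. Let $\mathcal N\subset\mathbb S$ be an $n^{-1-\alpha}$-net with $\log|\mathcal N|\le Cs\ell$. Given a bound $\delta$ on the current error, the *search estimator* replaces each call to FIT by three steps.

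1. Run FIT at the current directions to get $(G,w)$. On the same batches, run it at every element of $\mathcal N^{d_2}$. Each output $(G',w'')$ gives a candidate $(G',w')$ with $w'=\min(w,w'')$.
2. Keep the candidates for which $w'$ is admissible and the $L^{2q}$ norm of $\mathbf 1\{w'>0\}\|G'-G\|$ is at most $3\ell^{C_1}\tau(\delta)$.
3. On a fresh batch, return the kept candidate minimizing $\sum_i\mathbf 1\{w'(X_i)>0\}(y_i-\langle Z_i,G'(X_i)\rangle)^2$. If none was kept, return $(G,w)$.

The bounds $\delta$ form a deterministic sequence, given in Appendix B.1.

**Theorem 6 (Minimax upper bound).** *There is a constant $C$ such that, if $\gamma\le\ell^{-C}$, the search estimator satisfies, uniformly under Assumption 1,*
$$\mathbb E\max_j\|\hat\beta_j-\beta_j\|^2\lessapprox\mathcal E+\gamma^{2/(1-\bar\alpha)}.$$

**Theorem 7 (Minimax lower bound).** *If $d_2\ge L^2$ and $\gamma\le1$, then for every $\sigma\ge0$ and every estimator,*
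$$\mathcal R(\hat B)\ge L^{-C}\big\{\min(1,\mathcal E)+\gamma^{2/(1-\bar\alpha)}\big\}.$$

The last term comes from staircase links, for which few samples are informative. The interference term in $\mathcal E$ comes from the next lemma, which shows that half of the links can imitate Gaussian noise.

**Lemma 8.** *Let $d_2\ge L^2$ and $\gamma\le1$. Put*
$$m=\lceil d_2/2\rceil,\qquad\sigma_1^2=\sigma^2+L^{-5}d_2(d_2/n)^{2\alpha}.$$
*An estimator of risk $\mathcal R$ in model (1) can be converted, with polynomial overhead, into an estimator of risk at most $2\mathcal R+e^{-cL^2}$ in the model with $m$ indices and noise level $\sigma_1$.*

## 6 Computational Lower Bound

**Assumption 9 (Continuous learning with errors).** Fix any $A>0$. Let $v$ be uniform on the unit sphere of $\mathbb R^k$, and let $x_i\sim N(0,I_k)$ and $e_i\sim N(0,1)$ be independent. No nonuniform polynomial-time algorithm distinguishes, with non-negligible advantage, polynomially many pairs
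$$\big(x_i,\ \sqrt k\,\langle v,x_i\rangle+k^{-A}e_i \bmod 1\big)$$
from pairs whose second entries are independent and uniform on $\mathbb R/\mathbb Z$.

Here "negligible" means smaller than every inverse polynomial. Bruna et al. (2021) give a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors. In their normalization our frequency is $\sqrt{2\pi k}$, above the required $2\sqrt k$. Gupte, Vafa and Vaikuntanathan (2022) relate the problem to ordinary learning with errors. As is usual in this literature, real numbers are handled to polynomially many bits and rounding is not tracked.

**Theorem 10 (Polynomial-time lower bound).** *Suppose Assumption 9 holds, and fix $\alpha<1$ and $c_0,\varepsilon>0$. Consider any sequence of problems with*
$$s\ge n^{c_0},\qquad d_1\le n^{1/c_0},\qquad d_2\ge L^2,\qquad\gamma\le1,\qquad\sigma\ge0.$$
*Every polynomial-time estimator satisfies, for all large $n$,*
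$$\mathcal R(\hat B)\ge n^{-\varepsilon}\gamma^{1/(1-\alpha)}.$$
*If $\sigma\ge n^{-2}$, this holds even for estimators that are given the links.*

The hard links are linear functions plus small oscillations. The following form of the decomposition of Brakerski and Döttling (2020) describes what the linear part reveals.

**Lemma 11.** *Let $b\sim N(0,I_s/s)$ and $\xi\sim N(0,I_n)$ be independent. Let $W\in\mathbb R^{n\times s}$ and $\delta\le1/2$ satisfy $2\delta^2\|W\|^2\le s\varsigma^2$. Then*
$$(b,\ Wb+\varsigma\xi)\overset d=\Big(b^\circ+\Delta,\ \frac{Wb^\circ}{1-\delta^2}+\xi'\Big),$$
*where $b^\circ,\Delta,\xi'$ are independent centered Gaussians with respective covariances*
$$\frac{1-\delta^2}sI_s,\qquad\frac{\delta^2}sI_s,\qquad\varsigma^2I_n-\frac{\delta^2}{s(1-\delta^2)}WW^\top.$$

Noise of variance $\varsigma^2$ therefore hides a component of the index of squared length about $\delta^2=\varsigma^2s/n$. By Assumption 9, an oscillation of wavelength somewhat below $\delta$ then looks like independent noise. Assumption 1 allows it amplitude about $\delta^\alpha$. A constant fraction of the links together supply apparent noise of variance about $d_2\delta^{2\alpha}$, which hides squared length $\gamma\delta^{2\alpha}$ in the next group of indices. This is the recursion of Section 4. The estimator approaches its fixed point from above, and the reduction approaches it from below.

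## 7 Conclusion

When the links are at least Lipschitz, iterating Stein's identity on residuals removes all the interference that any estimator can remove, up to logarithms. For rougher links and under Assumption 9, some of the removable interference cannot be removed in polynomial time, and the same iteration attains the optimal polynomial-time exponent.

The upper bounds are proved for Gaussian covariates, and their logarithmic factors are too large for the estimators to be practical as stated. General known scores, low-rank $B$, and lower bounds for bounded $d_2$ are not treated here.

## Appendix A. Proofs of Lemmas

We use standard Gaussian, binomial and chi-squared tail bounds, together with the following facts.

- **(F1)** For independent centered $Y_i$, $\|\sum Y_i\|_{L^q}\le C\sqrt q\,(\sum\|Y_i\|_{L^q}^2)^{1/2}$ (Marcinkiewicz–Zygmund).
- **(F2)** For $N$ independent copies of a centered $Y$, $\|\sum Y_i\|_{L^q}\le Cq(\sqrt N\|Y\|_{L^2}+N^{1/q}\|Y\|_{L^q})$ (Rosenthal).
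- **(F3)** $\mathbb P(|Y|>e\|Y\|_{L^q})\le e^{-q}$.
- **(F4)** The mean of $N$ independent copies of $Y\ge0$ is below $\mathbb EY/2$ with probability at most $\exp\{-N(\mathbb EY)^2/(8\mathbb EY^2)\}$ (Maurer, 2003).
- **(F5)** Let $\Gamma$ be a sum of independent positive semidefinite matrices of size $p+1$ and norm at most $C$, and let $\lambda=\lambda_{\min}(\mathbb E\Gamma)$. Then $\mathbb P(\lambda_{\min}(\Gamma)\le\lambda/2)\le(p+1)e^{-c\lambda}$ (Tropp, 2012).
- **(F6)** For $k'\le k$, all singular values of a standard Gaussian $k\times k'$ matrix lie within $\sqrt{k'}+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

### A.1 Proof of Lemma 2

Let $v\perp b$ be a unit vector. Gaussian integration by parts in the direction $v$ gives $\mathbb E[w(x)\langle v,x\rangle-\partial_vw(x)\mid\langle b,x\rangle]=0$. Multiply by $g(\langle b,x\rangle)$ and take expectations. ∎

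### A.2 Proof of Lemma 3

By Lemma 2, $\mathbb EU_j=\mu_j^w\beta_j$, where $\mu_j^w=\mathbb E[f_j(\langle\beta_j,x\rangle)\langle\beta_j,S_w\rangle]$. Almost everywhere, $S_w=x$ on $\{w=1\}$ and $S_w=0$ on $\{w=0\}$. Cauchy–Schwarz gives
$$|\mu_j^w-\mu_j|\le C\ell^2\,\mathbb P(w<1)^{1/2}\le C/\ell.$$

Let $Y$ be coordinate $l$ of one summand in (2). On $\{w>0\}$ and given $x$, the residual is centered Gaussian with standard deviation $\rho(x)$. Also $|S_{w,l}|\le|x_l|+2\ell^2$. Hence $\|Y\|_{L^q}\lessapprox\|\rho\|_{L^{2q}}$. Splitting at $|x_l|=\ell$ gives $\|Y\|_{L^2}\lessapprox\|\rho\|_{L^2}+\|\rho\|_{L^4}/n$. By (F2), (F3) and a union bound, with high probability
$$\max_j\|U_j-\mathbb EU_j\|_\infty\lessapprox\frac{\|\rho\|_{L^2}}{\sqrt n}+\frac{\|\rho\|_{L^{2q}}}n. \tag{3}$$

For $\beta\in\mathbb S$ and $b=\Pi(u)$, we have $\langle b-\beta,u\rangle\ge0$. It follows that $\|b-\beta\|^2/2\le\langle b-\beta,u-\beta\rangle$, and so
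$$\|\Pi(u)-\beta\|\le2\sup\{\langle v,u-\beta\rangle:\|v\|=1,\ \|v\|_0\le2s\}. \tag{4}$$

(a) Here $\|\rho\|_{L^{2q}}\lessapprox\sigma+\sqrt{d_2}$. By (3) and the hypothesis, $\sqrt{2s}\,\|U_j-\mu_j\beta_j\|_\infty\le\ell^{-2}$. Applying (4) to $U_j/\mu_j$ gives $\|b_j-\beta_j\|\le8\ell^{-2}$. Since $\mu_j\le C$,
$$|\hat\mu_j-\mu_j|\le\ell^{-2}+\mu_j\|b_j-\beta_j\|^2/2\le1/\ell.$$

(b) Put $\kappa=\mu_j^w/\hat\mu_j$, so that $|\kappa-1|\le C/\ell$. The argument of $\Pi$ in (2), minus $\beta_j$, equals
$$(1-\kappa)(b_j-\beta_j)+\frac\kappa2\|b_j-\beta_j\|^2\,b_j+\hat\mu_j^{-1}(I-b_jb_j^\top)(U_j-\mathbb EU_j).$$
The first two terms have total norm at most $C\delta/\ell\le\delta/8$. If $v$ is a $2s$-sparse unit vector, then $(I-b_jb_j^\top)v$ is $3s$-sparse and has $\ell_1$ norm at most $\sqrt{3s}$. Now apply (3) and (4). ∎

### A.3 Proof of Lemma 5

The function $\log V$ is $\ell^2$-Lipschitz, so $w$ is $2\ell^2$-Lipschitz. The bound on $\gamma$ ensures $qh\le1/\ell$ and $n>2Kd_2$. Note that $Nh=\ell^4Kd_2$.

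Outside an event of probability $e^{-c\ell^2}$, the following hold in every batch: $|t_{ij}|\le\ell$, $|\langle b_j-\beta_j,X_i\rangle|\le\ell\delta$, and for each $j$ no bin contains more than $Nh$ of the $t_{ij}$. The last property implies $u_j^r\ge1$, since the first diagonal entry of $\Gamma_{jI}$ is a count.

*Step 1: accuracy on $A_r$.* Define
$$e_r^2=\sup_{x\in A_r}\sum_j\big[(f_j-g_j^r)(\langle b_j,x\rangle)\big]^2,\qquad\eta=2M(h^\alpha+\ell\delta^{\bar\alpha}).$$
Condition on earlier batches and on the current $X_i$. For $X_i\in A_r$, the residual $R_i$ is centered Gaussian with standard deviation at most $\kappa_r=\sigma+e_r+\sqrt{d_2}\,\eta$.

Fix $j$ and a bin $I$ on which $u_j^{r+1}<n$, and drop these subscripts from $\Gamma$ and $\phi$. On $I$, the function $g_j^{r+1}$ is the least squares fit to the values
$$g_j^r(t_{ij})+Z_{ij}R_i=f_j(\langle\beta_j,X_i\rangle)+\zeta_i=P(t_{ij})+\eta_i+\zeta_i.$$
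Here $P$ is the degree-$p$ Taylor polynomial of $f_j$ at the left end of $I$, and $|\eta_i|\le\eta$. The $\zeta_i$ are independent and centered, with $\|\zeta_i\|_{L^q}\le Cq\kappa_r$.

The matrix with columns $\Gamma^{-1/2}\phi(t_{ij})$ has orthonormal rows. By (F1) and (F3), except with probability $(p+1)e^{-q}$,
$$\Big\|\Gamma^{-1/2}\sum_i\phi(t_{ij})(\eta_i+\zeta_i)\Big\|\le\sqrt{Nh}\,\eta+C\ell^{3/2}\kappa_r.$$
We take a union bound over the at most $qNd_2$ occupied bins. For $t\in I$ we have $\|\Gamma^{-1/2}\phi(t)\|^2\le Cu_j^{r+1}(t)/(Nh)$ and $|P(t)-f_j(t)|\le\eta$. Therefore
$$|g_j^{r+1}(t)-f_j(t)|\le C\sqrt{u_j^{r+1}(t)}\,\Big(\eta+\frac{\ell^{3/2}\kappa_r}{\sqrt{Nh}}\Big).$$
At a point of $A_{r+1}$, the values $u_j^{r+1}$ sum to at most $2Kd_2<n$, so this bound applies to every $j$. Squaring and summing gives
$$e_{r+1}\le C\sqrt{Kd_2}\,\eta+C\ell^{-1/2}\kappa_r\le e_r/2+\sigma+C\sqrt{Kd_2}\,\eta.$$
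Since $e_0\le C\ell\sqrt{d_2}$, we conclude that $e_q\lessapprox\tau(\delta)$.

*Step 2: little mass is discarded.* Put $\epsilon_r=2/\ell-rh\ge1/\ell$ and $\bar u_j^r(t)=\sup_{|t'-t|\le\epsilon_r}u_j^r(t')$. Define
$$D_0=\{x:\max_j|\langle b_j,x\rangle|\le\ell-1\},\qquad D_r=\Big\{x:d_2^{-1}\sum_j\bar u_j^r(\langle b_j,x\rangle)\le K/2\Big\}\quad(r\ge1).$$
The ball of radius $\epsilon_r$ around any point of $D_r$ lies in $A_r$.

Fix $r$. Let $\pi_j(t)=\varphi(t)\,\mathbb P(x\in D_r\mid\langle b_j,x\rangle=t)$, where $\varphi$ is the standard normal density. Suppose $|t|\le\ell$ and the bin $I$ meets $[t-\epsilon_{r+1},t+\epsilon_{r+1}]$. For every $t'\in I$, translation by $(t'-t)b_j$ maps $D_r$ into $A_r$, and $\varphi(t')\ge\varphi(t)/8$. Hence
$$\lambda_{\min}(\mathbb E\Gamma_{jI})\ge Nh\,\pi_j(t)/8.$$
If $\pi_j(t)\ge32/(Kd_2)$, this is at least $4\ell^4$. Apply (F5) to the at most $nd_2$ pairs $(j,I)$ concerned. Simultaneously for all such $j$ and $t$, we obtain $\bar u_j^{r+1}(t)\le16/\pi_j(t)$.

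Let $Q(x)=d_2^{-1}\sum_j1/\pi_j(\langle b_j,x\rangle)$. It follows that every $x\in A_0$ with $Q(x)\le K/32$ belongs to $D_{r+1}$. On the other hand, the definition of $\pi_j$ gives
$$\mathbb E\big[Q(x)\mathbf 1\{x\in D_r\cap A_0\}\big]\le\int_{-\ell}^{\ell}dt=2\ell.$$
By Markov's inequality,
$$\mathbb P(D_{r+1}^c)\le\mathbb P(D_r^c)+\mathbb P(A_0^c)+64\ell/K.$$
Summing over $r$ gives $\mathbb P(D_q^c)\le C\ell^{-8}\le\ell^{-7}$.

*Step 3: the weight.* Since $u_j^q\le n$ and $ne^{-\ell^2\epsilon_q}\le1$, we have $V\le K/2+1\le K$ on $D_q$. Thus $w=1$ on $D_q$. If $w(x)>0$, then $V(x)<2K$ and hence $x\in A_q$. Therefore
$$\rho(x)\le\sigma+e_q+\Big(\sum_j\big[f_j(\langle\beta_j,x\rangle)-f_j(\langle b_j,x\rangle)\big]^2\Big)^{1/2}.$$
By Minkowski's inequality, the last term has $L^{2q}$ norm at most $C\sqrt{qd_2}\,\delta^{\bar\alpha}$. ∎

### A.4 Proof of Lemma 8

We may project the estimated columns onto the unit ball, so the loss is at most 4. In this proof, put $k=d_2-m$, $h=k/(8n)$ and $a=h^\alpha/L^2$.

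Fix a smooth $\psi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\psi_l(t)=\psi(t/h-l)$ for integers $|l|\le L/h+1$. For $j>m$, let $\beta_j$ be the first coordinate vector, and let
$$f_j(t)=t+a\sum_l\zeta_{jl}\psi_l(t),$$
with independent standard Gaussian $\zeta_{jl}$. Except with probability $e^{-cL^2}$, all $|\zeta_{jl}|\le L$. In that case the $r$-th derivative of $f_j(t)-t$ is bounded by $Ch^{\alpha-r}/L$ for $0\le r\le p+1$, and Assumption 1 holds.

Let $Z_i'\in\mathbb R^k$ collect the last $k$ entries of $Z_i$. Given the covariates, these links add to the response vector a Gaussian vector with known mean and with covariance $\Sigma$ given by
$$v^\top\Sigma v=a^2\sum_l\Big\|\sum_iv_i\psi_l(X_{i1})Z_i'\Big\|^2.$$
The expected number of $X_{i1}$ in the support of $\psi_l$ is at most $k/10$. By binomial tails and (F6), the following hold except with probability $e^{-cL^2}$:

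- all $|X_{i1}|\le L$;
- each support contains at most $k/4$ of the $X_{i1}$;
- for each support, the matrix of the corresponding $Z_i'$ has smallest singular value at least $\sqrt k/4$.

Since $\sum_l\psi_l^2\ge1$ on $[-L,L]$, we then have $\Sigma\succeq(a^2k/16)I\succeq(\sigma_1^2-\sigma^2)I$.

Now take data with $m$ indices and noise level $\sigma_1$. Draw the $Z_i'$, and add to the responses the known mean and an independent $N(0,\Sigma-(\sigma_1^2-\sigma^2)I)$ vector. The result is within total variation $e^{-cL^2}$ of a mixture of instances of (1) that satisfy Assumption 1. Run the given estimator and keep the first $m$ columns. Averaging over $m$ columns instead of $d_2$ costs a factor of at most two. ∎

### A.5 Proof of Lemma 11

The hypothesis makes the covariance of $\xi'$ positive semidefinite. Both pairs are centered Gaussian, with diagonal covariance blocks $I/s$ and $WW^\top/s+\varsigma^2I$, and off-diagonal block $W^\top/s$. ∎

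## Appendix B. Proofs of Theorems

### B.1 Proof of Theorems 4 and 6

The loss is at most 4, so we may assume $\sigma^2s/n\le\ell^{-C}$. Then Lemma 3(a) applies. We claim that, with high probability, one iteration turns an error bound $\delta\le1/\ell$ into
$$\frac\delta4+\ell^{C_2}\Big(\sqrt{s/n}\;\tau(0)+\theta\delta^{\bar\alpha}\Big), \tag{5}$$
where $\theta=\sqrt\gamma$ for the iterated Stein estimator and $\theta=\gamma$ for the search estimator. The first case follows from Lemmas 3(b) and 5.

For the second case, apply Lemma 5 to the current directions and to the element of $\mathcal N^{d_2}$ nearest to $B$. Since $\tau(n^{-1-\alpha})\le2\tau(0)$, the latter candidate is kept, and its residual scale has $L^{2q}$ norm at most $2\ell^{C_1}\tau(0)$. By (F3), its average validation loss is $\lessapprox\tau(0)^2$. The same bound therefore holds for the selected candidate.

By the triangle inequality, every kept candidate has a residual scale $\rho'$ with
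$$\|\rho'\|_{L^{2q}}\le\bar\rho:=4\ell^{C_1}\tau(\delta).$$
Its validation loss $Y$ on one sample satisfies $\mathbb EY=\mathbb E\rho'^2$ and $\mathbb EY^2=3\mathbb E\rho'^4$. If $\mathbb EY\ge\bar\rho^2/n$, splitting at $\rho'=e\bar\rho$ gives
$$\mathbb E\rho'^4\le e^2\bar\rho^2\,\mathbb EY+\bar\rho^4e^{4-2q}\le9\bar\rho^2\,\mathbb EY.$$
There are at most $e^{Csd_2\ell}$ candidates. By (F4) and a union bound, every kept candidate with $\mathbb EY\ge C'\bar\rho^2sd_2\ell/N$ has average validation loss at least $\mathbb EY/2$, for a large enough $C'$. Hence the selected candidate satisfies
$$\|\rho'\|_{L^2}\lessapprox\tau(0)+\sqrt\gamma\,\tau(\delta).$$
Also $\bar\rho/\sqrt n\lessapprox\sqrt\gamma\,\tau(\delta)$. Lemma 3(b) now gives (5) with $\theta=\gamma$.

To solve the recursion, set
$$\delta_*=\max\Big\{8\ell^{C_2}\sqrt{s/n}\;\tau(0),\ (8\ell^{C_2}\theta)^{1/(1-\bar\alpha)}\Big\},\qquad\delta_r=\max\{2^{-r}/\ell,\ \delta_*\}.$$
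For $C$ large enough, $\delta_*\le1/\ell$ and $8\ell^{C_2}\theta<1$. Then (5) is at most $\delta/2$ whenever $\delta\ge\delta_*$. By induction, the error after $r$ iterations is at most $\delta_r$. These are the bounds used by the search estimator.

Since $\delta_*\ge n^{-1/2-\alpha}$, we have $\delta_q=\delta_*$. The total failure probability is at most $(nd_1)^4e^{-q}\le\mathcal E$. This proves both theorems. ∎

### B.2 Proof of Theorem 7

The claimed bound is at least $n^{-C}$. By Lemma 8, it suffices to treat $m$ indices with noise level $\sigma_1$. Give all indices a common link $f$. For $\delta\le1/2$, let
$$\beta_j=\Big(\sqrt{1-\delta^2},\ \frac{\delta\,\epsilon_j}{\sqrt{s-1}},\ 0\Big),$$
where the $\epsilon_j$ are independent and uniform on $\{\pm1\}^{s-1}$.

Let $\mathcal I$ be the mutual information between these $D=m(s-1)$ signs and the data. If $\mathcal I\le D/8$, Fano's inequality for each sign and concavity of entropy show that the average error probability per sign is at least $1/4$. A wrong sign costs at least $\delta^2/(s-1)$, so the risk is at least $\delta^2/4$.

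The samples are independent given the signs. The capacity bound for a Gaussian channel and Jensen's inequality give
$$\mathcal I\le\frac n2\,\mathbb E\log\Big(1+\frac{m\Psi(t)}{\sigma_1^2}\Big),\qquad t\sim N(0,1-\delta^2),\qquad\Psi(t)=\mathbb E_\xi\big[f(t+\delta\xi)-f(t)\big]^2.$$

*Linear link.* For $f(t)=t$ we have $\Psi=\delta^2$. The choice $\delta^2=\frac14\min\{1,(s-1)\sigma_1^2/n\}$ gives $\mathcal I\le D/8$. This yields the term $\min(1,\mathcal E)$.

*Staircase link.* Let $\alpha<1$, so that $\sigma_1\ge n^{-2}$. Put $\delta=(\gamma/L^3)^{1/(1-\alpha)}$ and $H=\delta^\alpha$, and define
$$f(t)=H\lfloor t/H\rfloor+H\min\{1,(t\bmod H)/\delta\}.$$
Then $0\le f(t)-t\le H$, and the slope of $f$ is at most $\delta^{\alpha-1}$. Hence $|f(t)-f(t')|\le|t-t'|^\alpha+|t-t'|$ and $\mu_j\ge1-H$, so Assumption 1 holds.

We always have $\Psi\le4$. The probability that $t$ lies within $L\delta$ of a rising part of $f$ is at most $CL\delta/H=C\gamma/L^2$. Elsewhere $\Psi\le Ce^{-L^2/4}$. Therefore
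$$\mathcal I\le Cn\gamma/L+o(1)\le D/8.$$
This yields the term $\gamma^{2/(1-\alpha)}$. ∎

### B.3 Proof of Theorem 10

By Lemma 8, it suffices to treat $m\ge L^2/2$ indices with $\sigma\ge n^{-2}$ and with the links given to the estimator. We now write $\gamma=sm/n$. We may take $d_1=s$, since further independent coordinates can be appended.

*Step 1: the prior.* Fix a small $\eta\in(0,c_0)$ and a large integer $T$, and let $k=\lceil n^\eta\rceil$. Divide the columns into consecutive groups $J_1,\dots,J_T$, each of size at least $m/(2T)$. Set $\delta_1=n^{-3}$ and, for $t<T$,
$$\omega_t=2\sqrt k/\delta_t,\qquad a_t=\omega_t^{-\alpha},\qquad\delta_{t+1}^2=\gamma a_t^2/L^6.$$
Thus $\delta_{t+1}^2=\gamma L^{-6}(4k)^{-\alpha}\delta_t^{2\alpha}$. For $\eta$ small enough and $T$ large enough,
$$\delta_T^2\ge\big(\gamma L^{-6}(4k)^{-\alpha}\big)^{1/(1-\alpha)}n^{-6\alpha^{T-1}}\ge n^{-\varepsilon/2}\gamma^{1/(1-\alpha)}. \tag{6}$$

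Let $\chi$ be a triangle wave of period one and range $[-1,1]$. It is 4-Lipschitz, and it maps a uniform phase to a uniform variable on $[-1,1]$. Draw independent $b_j\sim N(0,I_s/s)$ and put $\beta_j=b_j/\|b_j\|$. For $j\in J_t$ with $t<T$, let
$$f_j(u)=\|b_j\|u+a_t\chi(\omega_t\|b_j\|u).$$
For $j\in J_T$, let $f_j(u)=\|b_j\|u$.

Except with negligible probability, all $\|b_j\|$ lie in $[1/2,2]$. Then $|f_j(u)-f_j(u')|\le2|u-u'|+8|u-u'|^\alpha$ and $\mu_j\ge1/2-o(1)$, so Assumption 1 holds. Revealing the links amounts to revealing the norms $\|b_j\|$.

*Step 2: hybrid experiments and the noise they contain.* Let $m_*=m-|J_T|$. For $0\le j\le m_*$, the experiment $\mathsf H_j$ replaces the phases $\omega_t\langle b_l,X_i\rangle$ of all columns $l\le j$ by independent uniform phases. It outputs the data, all the norms $\|b_l\|$, and the vectors $b_l$ for $l\in J_T$. Thus $\mathsf H_0$ is the true model under the prior.

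A uniform variable on $[-1,1]$ nearly contains a Gaussian summand. To see this, let $\pi$ be the density of $V_0+\xi/(2L)$, where $V_0$ is uniform on $[-1/2,1/2]$ and $\xi$ is an independent standard Gaussian conditioned on $|\xi|\le L$. This density is supported in $[-1,1]$ and is at most one. The uniform density is therefore the equal mixture of $\pi$ and $1-\pi$ on $[-1,1]$. Removing the conditioning, a uniform variable is within negligible total variation of
$$V'+\iota\,\xi/(2L),$$
where $\iota$ is a fair $\{0,1\}$ variable, $\xi\sim N(0,1)$ is independent of $(V',\iota)$, and $(V',\iota)$ can be sampled efficiently.

Suppose all phases of the group $J_t$ have been replaced. Given the $Z_{il}$ and $(V'_{il},\iota_{il})$, that group contributes to each $y_i$ an independent Gaussian variable of variance
$$\frac{a_t^2}{4L^2}\sum_{l\in J_t}\iota_{il}Z_{il}^2.$$
By (F4), except with negligible probability, the sum is at least $|J_t|/4$ for every $i$. The variance is then at least $\varsigma_{t+1}^2:=ma_t^2/L^3$. We also put $\varsigma_1^2=\sigma^2/2$, which is half of the true noise variance.

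Fix $j\in J_t$ and a hybrid in which all earlier groups have been replaced. Let $W_j$ be the matrix with rows $Z_{ij}X_i^\top$. Up to negligible total variation, the response vector has the form
$$W_jb_j+\varsigma_t\xi^{(1)}+\frac\sigma{\sqrt2}\xi^{(2)}+a_t\big(Z_{ij}\chi(\vartheta_i)\big)_{i\le n}+Y^{\rm rest}. \tag{7}$$
Here $\vartheta_i$ is the phase of column $j$, and the term containing it is absent if $t=T$. The vectors $\xi^{(1)},\xi^{(2)}$ are independent standard Gaussians. The vector $Y^{\rm rest}$ can be sampled from the covariates, the other $b_l$, and fresh randomness.

By (F6), $\|W_j\|^2\le9nL^2$ except with negligible probability. Our choices give $18nL^2\delta_t^2\le s\varsigma_t^2$ and $\delta_t\le1/2$. We may therefore apply Lemma 11 conditionally on the covariates. It lets us write $b_j=b^\circ+\Delta$, with $\Delta\sim N(0,\delta_t^2I/s)$, and generate the first two terms of (7) without $\Delta$. The data and the links then depend on $\Delta$ only through $\|b_j\|$ and the phases $\vartheta_i$.

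Write $o=b^\circ/\|b^\circ\|$ and $\Delta=\lambda o+\Delta_\perp$, with $\Delta_\perp\perp o$, and let $r=\|\Delta_\perp\|$. Then
$$\|b_j\|^2=(\|b^\circ\|+\lambda)^2+r^2. \tag{8}$$
Given $(b^\circ,\lambda,r)$, the direction of $\Delta_\perp$ is uniform in $o^\perp$. Also $r\ge\delta_t/2$ except with negligible probability.

*Step 3: consecutive hybrids are indistinguishable.* Let $j\in J_t$ with $t<T$. Take $n$ challenge pairs $(x_i,\upsilon_i)$ from Assumption 9 with $A=5/\eta$, and proceed as follows.

1. Sample $(b^\circ,\lambda,r)$. We may assume $r\ge\delta_t/2$, so that $\kappa=(\omega_t^2r^2-k)^{1/2}$ is real.
2. Extend each $x_i$ by independent Gaussian coordinates to $\tilde x_i\in\mathbb R^{s-1}$.
3. Draw a uniformly random isometry $O:\mathbb R^{s-1}\to o^\perp$ and independent $g_i\sim N(0,1)$. Set
$$X_i=O\tilde x_i+g_io,\qquad\vartheta_i=\upsilon_i+\kappa\,\tilde x_{i,k+1}+\omega_t(\|b^\circ\|+\lambda)g_i\pmod 1.$$
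4. Sample the $Z_i$ and the other $b_l$. Generate the responses from (7) as described above, and compute $\|b_j\|$ from (8).

If the $\upsilon_i$ are uniform, so are the $\vartheta_i$, independently of everything else. The output then has the law of $\mathsf H_j$, up to negligible error.

Otherwise, let $v$ be the hidden vector, and define
$$\Delta_\perp=\omega_t^{-1}O\big(\sqrt k\,v,\ \kappa,\ 0,\dots,0\big).$$
This vector has length $r$ and a uniform direction in $o^\perp$. Given $(b^\circ,\lambda,r,O,v)$, the $X_i$ are independent standard Gaussians. So $(b^\circ,\Delta,X_1,\dots,X_n)$ has the required joint law, and
$$\vartheta_i=\omega_t\langle b_j,X_i\rangle+k^{-A}e_i\pmod 1.$$
The errors $e_i$ shift the response vector by a vector of expected norm at most $4\sqrt n\,n^{-5}$. Because (7) contains the independent term $\sigma\xi^{(2)}/\sqrt2$, this changes its law by $O(n^{-5/2})$ in total variation. The output is therefore within $O(n^{-5/2})$ of $\mathsf H_{j-1}$.

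The simulation takes time polynomial in $k$, given the problem parameters and $j$ as advice. By Assumption 9, for all large $n$, a given polynomial-time test has advantage at most $n^{-2}$ between any two consecutive hybrids. Its advantage between $\mathsf H_0$ and $\mathsf H_{m_*}$ is thus at most $1/n$.

*Step 4: the last hybrid.* Consider the following test. Run the estimator on the data and the links, choose $j\in J_T$ uniformly, and accept if $\|\hat\beta_j-\beta_j\|\ge\delta_T/4$.

In $\mathsf H_{m_*}$, apply Step 2 to this $j$ and condition on everything except the direction of $\Delta_\perp$. This fixes the data, the links and $\hat\beta_j$. The vector $\beta_j$ is uniform on a sphere of radius $r/\|b_j\|$, which is at least $\delta_T/4$ except with negligible probability. By symmetry, its distance from any fixed point is at least this radius with probability at least $1/2$.

The test therefore accepts with probability at least $1/2-o(1)$ under $\mathsf H_{m_*}$, and by Step 3 also under $\mathsf H_0$. The prior satisfies Assumption 1 with probability $1-o(1)$, so for large $n$,
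$$\mathcal R(\hat B)\ge\frac{|J_T|}m\cdot\frac14\cdot\frac{\delta_T^2}{16}\ge\frac{\delta_T^2}{128\,T}.$$
Together with (6), this proves the theorem. ∎
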